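# On the Universality of Ellipsoidal Trust-Region Algorithms under Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free complexity bounds for second-order convex optimization grow polynomially with the Hölder constant of the Hessian and with a distance to the solution. Both quantities can be dictated by a few directions. We show that a trust-region method can adapt to such directions without knowing them.

Let $f$ be convex, with bounded level sets and a Hessian that is Hölder continuous with some positive exponent. Suppose that the Hessian, restricted to the orthogonal complement of a $k$-dimensional subspace, has regularity of order $\nu\in[0,2]$ with constant $L$. Suppose also that the initial level set lies within distance $D_m$ of an $m$-dimensional affine subspace through a minimizer. We construct one deterministic, parameter-free algorithm that computes an $\varepsilon$-approximate minimizer with
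$$\widetilde{\mathcal O}\Big((m+1)\Big[k+m+1+\big(LD_m^{2+\nu}/\varepsilon\big)^{2/(4+3\nu)}\Big]\Big)$$
evaluations of $f$ and its first two derivatives, simultaneously for all $\nu$, $k$ and $m$. The full Hölder constant and the full radius of the level set enter only through logarithms, and the dimension does not enter.

For $m=0$, the resulting bound is optimal up to logarithms among deterministic methods, for every matrix-valued Hölder constant. For $m\ge1$, the factor $m+1$ cannot be lowered below order $m^{(4+2\nu)/(4+3\nu)}$. For averages of convex losses of normalized linear forms with Lipschitz second derivatives, the deterministic high-dimensional complexity exponent is $2/9$, compared with the general exponent $2/7$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{P}$$
where $f$ is convex and twice continuously differentiable. We fix a minimizer $x_\star$ and write $f_\star=f(x_\star)$. An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point.

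Sirotenko [1] showed that the basic trust-region method is universal under convexity. If the Hessian is $(L_\nu,\nu)$-Hölder continuous and the initial level set has radius $D$, the leading term of its complexity is $(L_\nu D^{2+\nu}/\varepsilon)^{1/(1+\nu)}$. The method needs neither $\nu$ nor $L_\nu$.

This adaptivity comes from a single scalar, the radius. One direction in which the model is poor shortens the steps in all directions. Likewise, one direction in which the level set is long determines $D$. Implementations address this by scaling the trust region [2]. We ask what a method can gain in complexity by finding the scaling itself.

Our answer is that $L_\nu$ and $D$ can be replaced by the values they take after the worst directions have been discarded. The algorithm uses two ellipsoids. An inner one, on which the quadratic model is used, shrinks only along directions in which the Hessian was seen to vary. An outer one, in which a better point is sought, stretches only along chords of the level set.

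**Related literature.** For Lipschitz Hessians, the optimal dimension-free complexity is $\varepsilon^{-2/7}$. The lower bound is in [3], and the upper bound was obtained in [4] up to a logarithm, which was removed in [5, 6]. The method of [5] also adapts to the Hölder exponent. With a Lipschitz third derivative, second-order methods reach $\widetilde{\mathcal O}(\varepsilon^{-1/5})$ [7]. Acceleration of ball-constrained steps is studied in [8], and a trust-region method with complexity $\widetilde{\mathcal O}(\varepsilon^{-2/7})$ is given in [9]. All of these bounds use one scalar regularity constant and one scalar distance.

Cutting-plane methods such as [10] depend on these constants only logarithmically, but their cost is proportional to $d$. First-order bounds that combine the dimension-free and low-dimensional regimes appear in [11, 12].

The closest precedent for the form of our bound is the analysis of conjugate gradients with outlying eigenvalues by Axelsson and Lindskog [13]. There, large outliers add to the iteration count and small outliers multiply it. Liu et al. [14] prove spectrum-dependent gradient complexities for quadratics and extend them to convex functions with Lipschitz Hessians. Their bound retains the term $(L_1D^3/\varepsilon)^{2/7}$. Cubic regularization for functions that are constant outside a small subspace is treated in [15], and trust regions shaped by model curvature in [16].

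| Method | Evaluations, up to logarithms | Regularity |
|---|---|---|
| Basic trust region [1] | $(L_\nu D^{2+\nu}/\varepsilon)^{1/(1+\nu)}$ | $\nu\in[0,1]$ |
| Accelerated trust region [9] | $(L_1D^3/\varepsilon)^{2/7}$ | $\nu=1$ |
| Adaptive acceleration [5] | $(L_\nu D^{2+\nu}/\varepsilon)^{2/(4+3\nu)}$ | $\nu\in[0,1]$ |
| Inscribed ellipsoids [10] | $d$ | not used |
| This work | $(m+1)\big[k+m+1+(LD_m^{2+\nu}/\varepsilon)^{2/(4+3\nu)}\big]$ | $\nu\in[0,2]$ outside $k$ directions, and Assumption 1 |

*Table 1. Complexity bounds under convexity.*

**Literature gap.** To our knowledge, no published second-order method improves on the exponent $2/7$ because the variation of the Hessian has a decaying spectrum. Nor do we know a dimension-free bound for general convex functions in which a higher width of the level set replaces its radius.

**Contributions.** All upper bounds below assume convexity, bounded level sets and a Hölder-continuous Hessian (Assumption 1).

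First, Theorem 3 proves the bound in the last row of Table 1. Two observations drive the proof. A failure of the quadratic model yields a vector with constant correlation to the unknown irregular subspace (Lemma 4). A failed attempt to stretch the outer region increases the certified distance to the minimizer by a constant factor (Lemma 6).

Second, Theorem 7 gives lower bounds for deterministic methods. Corollaries 8 and 9 combine the two theorems and determine, up to logarithms, the complexity for matrix-valued Hölder constants and for averages of losses.

Third, Corollary 10 treats functions that are strongly convex along a subspace of codimension $m$. In particular, near a unique minimizer whose Hessian has corank $m$, the method needs $\widetilde{\mathcal O}((m+1)^2)$ evaluations, with no growth condition along the kernel.

Several components are adapted from earlier work:

- The rank-one updates are space dilations in the sense of Shor [17].
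- The center is a regularized version of the inscribed-ellipsoid center [10].
- Algorithm 2 combines accelerated level methods [18], ball acceleration [8] and the use of cutting-plane centers in [11].
- The use of convexity in Lemma 4 is a finite-difference form of Nesterov's bound on third derivatives [19].
- The lower bound uses a chain function and a resisting oracle, as in [3].

**Limitations.** We treat convex problems only, and we count evaluations rather than arithmetic operations. The algorithm is more elaborate than those of [1]: it extrapolates, stores cuts, solves auxiliary convex programs exactly, and uses a stationarity test in place of the ratio test. Its logarithmic factor is a seventh power, which we have not tried to reduce. The upper and lower bounds do not fully determine the dependence on $m$.

## 2 Algorithmic framework

For $A\succ0$ we write $\|s\|_A=\langle As,s\rangle^{1/2}$. Norms without a subscript are Euclidean or spectral, and $\mathbb B$ is the Euclidean unit ball. The shape matrices $A$ and $C$ below always satisfy $A,C\succeq I$.

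The first routine works on the inner region $\{z:\|z-y\|_A\le r\}$. It seeks a point of this region with
$$r\|\nabla f(z)\|_{A^{-1}}+\langle\nabla f(z),z-y\rangle\le\tau.\tag{1}$$
The left-hand side vanishes exactly at the minimizers of $f$ over the region.

**Algorithm 1: $\mathrm{Step}(y,r,\tau,A)$.**

Set $\lambda=\tau/r^2$, $H=\nabla^2f(y)$, $M=H+\lambda A$ and $s_0=0$. Call a segment $[p,p']$ *inconsistent* if
$$\|\nabla f(p')-\nabla f(p)-H(p'-p)\|_{M^{-1}}>\tfrac12\|p'-p\|_M .$$

1. For $j=0,1,\dots$, solve the trust-region subproblem
$$s_{j+1}=\arg\min_{\|s\|_A\le r}\ \langle\nabla f(y+s_j)-Hs_j,\,s\rangle+\tfrac12\langle Ms,s\rangle .$$
If $z=y+s_{j+1}$ satisfies (1), **return the point** $z$. Otherwise, if $[y+s_j,y+s_{j+1}]$ is inconsistent, go to step 2 with this segment.
2. Let $p$ be the midpoint of the segment. If $\|M^{-1/2}(\nabla^2f(p)-H)M^{-1/2}\|<1/4$, replace the segment by an inconsistent half and repeat step 2.
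3. With $h=p-y$, form
$$S_i=\nabla^2f(y+(i+1)h)-2\nabla^2f(y+ih)+\nabla^2f(y+(i-1)h),\qquad |i|\le3 .$$
Among the seven matrices $A^{-1/2}S_iA^{-1/2}$, take an eigenvalue of largest modulus and a unit eigenvector $\zeta$ for it. **Return the direction** $b=A^{1/2}\zeta$.

An inconsistent segment always has an inconsistent half, by the triangle inequality.

The second routine tests whether $f$ reaches a level $\ell$ on the outer region $\{u:\|u-a\|_{C^{-1}}\le\Delta\}$. Given $\rho>0$, define
$$\Psi(v,\Sigma)=\rho^{-2}\|v-a\|_{C^{-1}}^2+\operatorname{tr}(C^{-1}\Sigma)-d-\log\det(C^{-1}\Sigma),\qquad\Sigma\succ0 .$$
For a polyhedron $P$ with nonempty interior, let
$$\Psi_\star(P)=\min\{\Psi(v,\Sigma):v+\rho\Sigma^{1/2}\mathbb B\subset P\}.$$
In the variables $(v,\Sigma^{1/2})$ this is a strictly convex, coercive program. We call its solution $v$ the *center* of $P$. Note that $\Psi(v,\Sigma)\ge\rho^{-2}\|v-a\|^2_{C^{-1}}$.

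**Algorithm 2: $\mathrm{Test}(a,\Delta,C,\ell,\theta)$.**

For $N=1,2,4,\dots$, initialize
$$t=1/N,\quad\rho=\Delta/\sqrt N,\quad r=t\rho,\quad\tau=t\theta/2,\quad A=I,\quad x=a,\quad P=P^+=\mathbb R^d,$$
and repeat the following while $\log\det A+\log\det C\le3N$.

1. If $f(x)\le\ell+\theta$, **return the point** $x$.
2. If $P$ contains no $u$ with $\|u-a\|_{C^{-1}}\le\Delta$, **return the polyhedron** $P$.
3. Let $v$ be the center of $P^+$. Call $\mathrm{Step}(y,r,\tau,A)$ with $y=(1-t)x+tv$.
4. If it returns a direction $b$, set $A\leftarrow A+bb^\top$.
5. If it returns a point $z$, put $g=\nabla f(z)$ and set
$$P\leftarrow P\cap\{u:f(z)+\langle g,u-z\rangle\le\ell\},$$
$$P^+\leftarrow P^+\cap\{u:f(z)+\langle g,u-z\rangle\le\ell+\rho\|g\|_{A^{-1}}\}.$$
If $f(z)<f(x)$, also set $x\leftarrow z$.

By convexity, a returned polyhedron contains $\{f\le\ell\}$.

The third routine receives a guess $F$ for the function gap at $x$ and adapts the outer region.

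**Algorithm 3: $\mathrm{Reduce}(x,F,\Delta)$.**

Set $C=I$ and $P=\mathbb R^d$. Repeat the following while $P\ne\emptyset$.

1. Let $p$ be the projection of $x$ onto $P$ in $\|\cdot\|_{C^{-1}}$, and let $R=\|p-x\|_{C^{-1}}$.
2. *Central test.* If $R<16\Delta$, call $\mathrm{Test}(x,16\Delta,C,f(x)-F,F/2)$. If it returns a point $z$, **return** $z$.
3. *Probe.* If $R\ge16\Delta$, call $\mathrm{Test}(x+4\Delta(p-x)/R,\ \Delta,\ C,\ f(x),\ F/2)$. If it returns a point $z$, set
$$C\leftarrow C+bb^\top,\qquad b=(z-x)/\|z-x\|_{C^{-1}} .$$
4. If the call in step 2 or 3 returned a polyhedron $P'$, set $P\leftarrow P\cap P'$.

The guesses $F$ and $\Delta$ are removed by a search over powers of two.

**Algorithm 4: the parameter-free method.**

A *sweep* with parameters $(J,T)$ runs through $F=2^J,2^{J-1},\dots,2^{-J}$. For each $F$ it makes two passes through $\Delta=2^{-J},2^{-J+1},\dots,2^J$. For each pair it runs $\mathrm{Reduce}(x,F,\Delta)$ for at most $T$ evaluations, and sets $x\leftarrow z$ if a point $z$ is returned.

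Starting from $x=x_0$, for $i=0,1,2,\dots$ and $j=0,\dots,i$, perform a sweep with $(J,T)=(2^j,4^{i-j})$.

The only input of Algorithm 4 is $x_0$, and the objective values of its iterates are nonincreasing.

## 3 Assumptions and preliminaries

### 3.1 Standing assumptions

**Assumption 1.** The function $f$ is convex, twice continuously differentiable and has bounded level sets. There are $\bar L>0$ and $\bar\nu\in(0,1]$ such that
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\bar L\|x-y\|^{\bar\nu}\qquad\text{for all }x,y .$$

This assumption is in force throughout. Constants hidden in $\mathcal O(\cdot)$ depend only on $\bar\nu$.

**Assumption 2 (restricted regularity).** For some $\nu\in[0,2]$, $L\ge0$ and integer $k\ge0$, there is a subspace $U$ with $\dim U\le k$ such that
$$\big|\big\langle\big(\nabla^2f(x+s)-2\nabla^2f(x)+\nabla^2f(x-s)\big)w,w\big\rangle\big|\le L\|s\|^\nu\|w\|^2\tag{2}$$
for all $x,s\in\mathbb R^d$ and all $w\perp U$.

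Only $w$ is restricted in (2); the displacement $s$ is arbitrary. An $(L_\nu,\nu)$-Hölder Hessian gives (2) with $k=0$ and $L=2L_\nu$. For $\nu\in(1,2]$, an $(L,\nu-1)$-Hölder third derivative gives (2) with $k=0$. Adding a quadratic to $f$ does not affect (2), so no decay of the spectrum of the Hessian itself is required. We write
$$\alpha=\frac2{4+3\nu}.$$

Let $F_0=f(x_0)-f_\star$ and $\mathcal L(F)=\{x:f(x)\le f_\star+F\}$. The Kolmogorov widths of the level sets are
$$D_m(F)=\min_{\dim V\le m}\ \max_{x\in\mathcal L(F)}\operatorname{dist}(x-x_\star,V),$$
where $V$ ranges over linear subspaces. We set $D_m=D_m(F_0)$ and $D=D_0$. Convexity gives $\mathcal L(3F)-x_\star\subset3(\mathcal L(F)-x_\star)$, and hence
$$D_m(3F)\le3D_m(F).\tag{3}$$

### 3.2 On the number of shape updates

One determinant argument controls both ellipsoids.

**Lemma 1 (Number of rank-one updates).** Let $A_0=I$ and $A_{i+1}=A_i+b_ib_i^\top$ for $0\le i<n$. Let $U$ be a subspace of dimension at most $k$. Suppose that for each $i$,
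$$\|b_i\|_{A_i^{-1}}=1,\qquad\|b_i\|\le\Gamma,\qquad\langle b_i,w\rangle^2\le\tfrac34\|w\|_{A_i}^2\quad\text{for all }w\perp U .$$
Then $n\le16k\log(1+16k\Gamma^2)$.

*Proof.* Let the columns of $Z$ be an orthonormal basis of $U^\perp$. Each update doubles $\det A_i$. It multiplies $\det(Z^\top A_iZ)$ by
$$1+b_i^\top Z(Z^\top A_iZ)^{-1}Z^\top b_i=1+\max\{\langle b_i,w\rangle^2:w\perp U,\ \|w\|_{A_i}\le1\}\le\tfrac74 .$$
The quotient $\det A_n/\det(Z^\top A_nZ)$ is the determinant of a Schur complement of order at most $k$ and norm at most $\|A_n\|\le1+n\Gamma^2$. Hence $(8/7)^n\le(1+n\Gamma^2)^k$.

For $k=0$ this forces $n=0$. For $k\ge1$, we use $\log(8/7)\ge1/8$ and $1+n\Gamma^2\le(1+16k\Gamma^2)(1+\frac n{16k})$ to obtain
$$n\le8k\log(1+16k\Gamma^2)+n/2 .\qquad\square$$

### 3.3 Progress of the center

**Lemma 2 (Central cuts).** Let $P_2\subset P_1$ be polyhedra with nonempty interior, and let $v_1$ be the center of $P_1$. If $P_2\subset\{u:\langle g,u-v_1\rangle\le0\}$ for some $g\ne0$, then
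$$\Psi_\star(P_2)\ge\Psi_\star(P_1)+\tfrac1{10}.$$

*Proof.* After an affine change of variables we have $a=0$, $C=I$ and $\rho=1$. Let $(v_i,\Sigma_i)$ be optimal for $P_i$, with value $\Psi_i$. By simultaneous diagonalization,
$$\Sigma_1=G(I+X)^2G^\top,\qquad\Sigma_2=G(I-X)^2G^\top,$$
where $G$ is invertible and $X$ is diagonal with $\|X\|<1$. Put
$$\bar v=\tfrac12(v_1+v_2),\qquad\delta=\tfrac12(v_1-v_2),\qquad\bar\Sigma=G(I-\tfrac12X^2)G^\top+\tfrac14\delta\delta^\top .$$

*The pair $(\bar v,\bar\Sigma)$ is feasible for $P_1$.* Fix $p\in\mathbb R^d$ and write
$$w=G^\top p,\qquad h_\pm=\|(I\pm X)w\|,\qquad\beta=\langle p,\delta\rangle,\qquad\kappa=\tfrac12(h_+-h_-).$$
Then $|\kappa|\le\|Xw\|$. The support function at $p$ of the convex hull of the two optimal ellipsoids, minus $\langle p,\bar v\rangle$, equals
$$\max\{\beta+h_+,-\beta+h_-\}=\tfrac12(h_++h_-)+|\beta+\kappa|\ge\|w\|+|\beta+\kappa| .$$
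On the other hand, $\beta^2\le2(\beta+\kappa)^2+2\kappa^2$ gives
$$\langle\bar\Sigma p,p\rangle=\|w\|^2-\tfrac12\|Xw\|^2+\tfrac14\beta^2\le\|w\|^2+\tfrac12(\beta+\kappa)^2 .$$
So $\bar v+\bar\Sigma^{1/2}\mathbb B$ lies in that hull, which lies in $P_1$. Consequently $\Psi(\bar v,\bar\Sigma)\ge\Psi_1$.

*Comparison of values.* The average of $\|v_i\|^2+\operatorname{tr}\Sigma_i$ over $i=1,2$ is
$$\|\bar v\|^2+\|\delta\|^2+\operatorname{tr}\big(G(I+X^2)G^\top\big)\ge\|\bar v\|^2+\operatorname{tr}\bar\Sigma .$$
The average of $\log\det\Sigma_i$ is $\log\det(GG^\top)+\log\det(I-X^2)$, whereas
$$\log\det\bar\Sigma\ge\log\det(GG^\top)+\log\det(I-\tfrac12X^2)+\log(1+\tfrac14\|G^{-1}\delta\|^2).$$
Since $(1-\xi^2/2)/(1-\xi^2)\ge1+\xi^2/2$ for $|\xi|<1$, we obtain
$$\tfrac12(\Psi_2-\Psi_1)\ge\tfrac12(\Psi_1+\Psi_2)-\Psi(\bar v,\bar\Sigma)\ge\log\big(1+\tfrac12\|X\|^2+\tfrac14\|G^{-1}\delta\|^2\big).$$

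*Use of the cut.* The hypothesis on $P_2$ yields $\|(I-X)G^\top g\|\le2\langle g,\delta\rangle$. Thus $1\le\|X\|+2\|G^{-1}\delta\|$. By Cauchy–Schwarz, $\frac12\|X\|^2+\frac14\|G^{-1}\delta\|^2\ge\frac1{18}$. Therefore $\Psi_2-\Psi_1\ge2\log(19/18)>1/10$. $\square$

## 4 Universal complexity in the convex regime

### 4.1 Main theorem

**Theorem 3 (Universal complexity).** Let Assumptions 1 and 2 hold, let $m\ge0$ be an integer, and let $0<\varepsilon\le F_0$. Define
$$Q=L\sup_{\varepsilon\le F\le F_0}\frac{D_m(F)^{2+\nu}}F\ \le\ \frac{LD_m^{2+\nu}}\varepsilon,$$
$$\Lambda=\log\big(3+k+m+L+\bar L+\|\nabla^2f(x_0)\|+D+F_0+1/\varepsilon\big).$$
Then Algorithm 4 reaches an iterate with $f(x)-f_\star\le\varepsilon$ after
$$\mathcal O\Big((m+1)\big(k+m+1+Q^{2/(4+3\nu)}\big)\Lambda^7\Big)$$
evaluations.

The algorithm does not depend on $(\nu,L,k,m)$, so the bound may be minimized over all admissible choices. The proof takes one lemma for each of the three routines.

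### 4.2 A model failure reveals an irregular direction

**Lemma 4.** Consider a call $\mathrm{Step}(y,r,\tau,A)$, and let $\Gamma\ge2$ satisfy $\|\nabla^2f(y)\|+20\bar Lr^{\bar\nu}\le\Gamma\lambda$.

(i) The call ends after $\mathcal O(\log\Gamma)$ evaluations.

(ii) A returned direction satisfies $\|b\|_{A^{-1}}=1$ and $\|b\|\le\Gamma$.

(iii) If Assumption 2 holds and $30Lr^\nu\le\lambda$, then a returned direction satisfies $\langle b,w\rangle^2\le\frac34\|w\|_A^2$ for all $w\perp U$.

*Proof.* (i) Put $c_j=\nabla f(y+s_j)-Hs_j$ and $e_j=c_{j+1}-c_j$. The optimality conditions of the subproblem give a multiplier $\mu\ge0$ with $\mu(r-\|s_{j+1}\|_A)=0$ and
$$\nabla f(y+s_{j+1})=e_j-(\lambda+\mu)As_{j+1}.$$
So the left-hand side of (1) is at most
$$\lambda\|s_{j+1}\|_A\big(r-\|s_{j+1}\|_A\big)+2r\|e_j\|_{A^{-1}}\le\tfrac14\tau+2r\|e_j\|_{A^{-1}}.\tag{4}$$

The point $s_{j+1}$ is the $M$-projection of $-M^{-1}c_j$ onto a fixed convex set. Hence $\|s_{j+2}-s_{j+1}\|_M\le\|e_j\|_{M^{-1}}$. As long as no segment is inconsistent, it follows that $\|e_j\|_{M^{-1}}\le2^{-j-1}\|s_1\|_M$. Since $M\preceq(1+\Gamma)\lambda A$, we get
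$$2r\|e_j\|_{A^{-1}}\le(1+\Gamma)2^{-j}\tau .$$
By (4), step 1 ends after $\mathcal O(\log\Gamma)$ iterations.

On an inconsistent segment, the mean of $M^{-1/2}(\nabla^2f-H)M^{-1/2}$ has norm greater than $1/2$. After $i$ bisections, the value at the midpoint differs from this mean by at most $\bar L(2^{-i}r)^{\bar\nu}/\lambda\le\Gamma2^{-i\bar\nu}$. So step 2 also ends after $\mathcal O(\log\Gamma)$ iterations. Step 3 uses nine Hessians.

(ii) Let $\sigma$ be the modulus of the eigenvalue chosen in step 3. We first show that
$$\sigma\ge\lambda/10.\tag{5}$$
By the stopping rule of step 2, there is $w$ with $\|w\|_A=1$ such that $\psi(i)=\langle\nabla^2f(y+ih)w,w\rangle$ satisfies
$$4|\psi(1)-\psi(0)|\ge\langle Mw,w\rangle=\psi(0)+\lambda .$$
The second differences of $\psi$ at $|i|\le3$ have modulus at most $\sigma$. Summing them gives
$$\psi(4)\le\psi(0)+4(\psi(1)-\psi(0))+6\sigma,\qquad\psi(-4)\le\psi(0)-4(\psi(1)-\psi(0))+10\sigma .$$
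One of the two right-hand sides is at most $10\sigma-\lambda$. Convexity gives $\psi(\pm4)\ge0$, which proves (5).

Let $S$ be the chosen matrix $S_i$. Clearly $\|b\|_{A^{-1}}=\|\zeta\|=1$. The eigenvalue equation reads $b=\pm\sigma^{-1}SA^{-1/2}\zeta$. Since $\|h\|\le r$, we have $\|S\|\le2\bar Lr^{\bar\nu}$, and so $\|b\|\le20\bar Lr^{\bar\nu}/\lambda\le\Gamma$.

(iii) Let $\hat S=A^{-1/2}SA^{-1/2}$ and $W=A^{1/2}U^\perp$. Decompose $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in W$ and $\zeta_2\perp W$. By (2), $A\succeq I$ and (5),
$$|\langle\hat S\zeta_1,\zeta_1\rangle|\le Lr^\nu\|\zeta_1\|^2\le\tfrac\sigma3(1-\|\zeta_2\|^2).$$
Expanding $\zeta_1=\zeta-\zeta_2$ and using $\hat S\zeta=\pm\sigma\zeta$ and $\|\hat S\|=\sigma$, we also have
$$|\langle\hat S\zeta_1,\zeta_1\rangle|=\big|\pm\sigma(1-2\|\zeta_2\|^2)+\langle\hat S\zeta_2,\zeta_2\rangle\big|\ge\sigma(1-3\|\zeta_2\|^2).$$
Thus $\|\zeta_2\|^2\ge1/4$ and $\|\zeta_1\|^2\le3/4$. For $w\perp U$ we have $\langle b,w\rangle=\langle\zeta_1,A^{1/2}w\rangle$, and the claim follows. $\square$

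### 4.3 Complexity of a level test

**Lemma 5.** Let Assumption 2 hold and consider a call $\mathrm{Test}(a,\Delta,C,\ell,\theta)$. Let $\Gamma\ge2+k$ satisfy $f(a)-\ell\le\Gamma\theta$ and
$$2\Delta^2\big(\|\nabla^2f(y)\|+20\bar L\Delta^{\bar\nu}\big)\le\Gamma\theta\qquad\text{whenever }\|y-a\|_{C^{-1}}\le3\Delta .$$
Then the call ends after
$$\mathcal O\Big(\big[1+\log\det C+k\log\Gamma+(L\Delta^{2+\nu}/\theta)^\alpha\big]\log^2\Gamma\Big)$$
evaluations. A returned point $x$ satisfies $\|x-a\|_{C^{-1}}\le3\Delta$.

*Proof.* Fix $N$ and consider the corresponding run. We have $r=\Delta N^{-3/2}$ and $\lambda=\theta N^2/(2\Delta^2)$.

*The centers.* Whenever step 3 is reached, there is $u\in P$ with $\|u-a\|_{C^{-1}}\le\Delta$. The matrix $A$ only increases during the run, so $u+\rho A^{-1/2}\mathbb B\subset P^+$. The center therefore exists. Since $\operatorname{tr}(C^{-1}A^{-1})\le d$,
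$$0\le\Psi_\star(P^+)\le\Psi(u,A^{-1})\le N+\log\det C+\log\det A\le4N.\tag{6}$$
In particular, $\|v-a\|_{C^{-1}}\le2\Delta$.

A point returned by Step satisfies $\|z-y\|_{C^{-1}}\le\|z-y\|_A\le r\le t\Delta$. By induction, all points $x$, $y$ and $z$ of the run lie within $3\Delta$ of $a$ in $\|\cdot\|_{C^{-1}}$. Lemma 4 thus applies to every call of Step, with the present $\Gamma$.

*The number of iterations.* We distinguish three cases.

*Case 1: Step returns a direction.* Then $\det A$ doubles. By the loop condition, this happens at most $5N+1$ times.

*Case 2: Step returns a point, and the new constraint of $P^+$ excludes $v$.* If another center is computed afterwards, then $g\neq0$, and Lemma 2 shows that $\Psi_\star(P^+)$ has grown by at least $1/10$. This value never decreases. By (6), this case occurs at most $40N+1$ times.

*Case 3: Step returns a point, and $v$ satisfies the new constraint.* Then
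$$f(z)+\langle g,v-z\rangle\le\ell+\rho\|g\|_{A^{-1}},\qquad f(z)+\langle g,x-z\rangle\le f(x).$$
Combine these inequalities with weights $t$ and $1-t$. Using $t\rho=r$ and (1), we get $f(z)\le(1-t)f(x)+t\ell+\tau$, that is,
$$f(z)-\ell-\tfrac\theta2\le(1-t)\big(f(x)-\ell-\tfrac\theta2\big).$$
Because of step 1, this case occurs at most $1+N\log(2\Gamma)$ times.

By Lemma 4(i), the run therefore uses $\mathcal O(N\log^2\Gamma)$ evaluations.

*A sufficient value of $N$.* Suppose that
$$N\ge(60L\Delta^{2+\nu}/\theta)^\alpha,\qquad3N\ge\log\det C+16k\log(1+16k\Gamma^2).$$
The first inequality is equivalent to $30Lr^\nu\le\lambda$. Lemmas 4 and 1 then bound the number of updates of $A$, and hence $\log\det A$, by $16k\log(1+16k\Gamma^2)$. So the loop condition never fails, and the run returns a point or a polyhedron. Summing the costs over the powers of two up to the first such $N$ gives the bound. $\square$

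### 4.4 A failed probe amplifies the certified distance

The next lemma explains why the radius $D$ enters only logarithmically. A successful probe finds a long chord of a level set, and Lemma 1 limits the number of these. A failed probe finds a cut that, together with the earlier cuts, shows the minimizer to be farther away by a constant factor.

**Lemma 6.** Let Assumption 2 hold. Suppose that $f(x)\le f(x_0)$, that $F\le f(x)-f_\star\le2F$, and that $\Delta\ge12D_m(F)$, where $F,\Delta>0$. Put
$$\bar n=16m\log(1+576mD^2/\Delta^2).$$
Then $\mathrm{Reduce}(x,F,\Delta)$ returns a point $z$ with $f(z)\le f(x)-F/2$ after $\mathcal O(1+\bar n+\log(1+D/\Delta))$ calls of Test. Throughout the run,
$$\log\det C\le\bar n,\qquad\Delta^2\|C\|\le\Delta^2+36\bar nD^2.\tag{7}$$

*Proof.* Every call of Test ends, by Lemma 5. Both levels used are at least $f_\star$, so $x_\star\in P$ throughout. Hence $P\ne\emptyset$ and $R\le\|x-x_\star\|\le D$.

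*Successful probes.* Suppose that a probe returns a point $z$. Its region is centered at distance $4\Delta$ from $x$ in $\|\cdot\|_{C^{-1}}$, so Lemma 5 gives $\|z-x\|_{C^{-1}}\ge\Delta$. Moreover, $x,z\in\mathcal L(3F)$. Let $V$ attain $D_m(3F)$. By (3),
$$\operatorname{dist}(b,V)\le\frac{6D_m(F)}\Delta\le\frac12,\qquad\|b\|\le\frac{6D}\Delta .$$
For $w\perp V$ it follows that $|\langle b,w\rangle|\le\frac12\|w\|\le\frac12\|w\|_C$. By Lemma 1 there are at most $\bar n$ successful probes, and (7) follows.

Since $bb^\top\preceq C$, a successful probe decreases $R$ by a factor of at most $\sqrt2$. No other operation decreases $R$.

*Central tests.* A central test either ends the routine or raises $R$ to at least $16\Delta$. Two central tests are therefore separated by a successful probe, so there are at most $\bar n+1$ of them.

*Failed probes.* Suppose that a probe returns a polyhedron $P'$. In this paragraph, inner products and norms are those defined by $C^{-1}$. Let $c=(p-x)/R$ and $a=x+4\Delta c$. The projection property gives
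$$\langle c,u-x\rangle\ge R\qquad\text{for all }u\in P .$$
The set $P'$ contains $x$ and has distance at least $\Delta$ from $a$. So there is a unit vector $e$ with $\langle e,a-u\rangle\ge\Delta$ for all $u\in P'$. Taking $u=x$ shows that $\omega:=\langle e,c\rangle\ge1/4$. We also obtain $\langle e,u-x\rangle\le4\Delta\omega$ on $P'$.

For $u\in P\cap P'$, the inequality $R\ge16\Delta$ now gives
$$\langle c-\omega e,u-x\rangle\ge R-4\Delta\omega^2\ge R(1-\omega^2/4).$$
Since $\|c-\omega e\|=\sqrt{1-\omega^2}\le1-\omega^2/2$, we conclude that
$$\|u-x\|\ge R\,\frac{1-\omega^2/4}{1-\omega^2/2}\ge R\Big(1+\frac{\omega^2}4\Big)\ge\frac{65}{64}R .$$

Now consider $\Phi=\log\max\{1,R/(16\Delta)\}$, which lies in $[0,\log(1+D/\Delta)]$. A failed probe increases $\Phi$ by at least $1/65$. A successful probe decreases it by less than $1$, and a central test does not decrease it. So there are at most $65(\bar n+\log(1+D/\Delta))$ failed probes.

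The routine therefore ends. Because $P\ne\emptyset$, it ends in step 2, with $f(z)\le f(x)-F+F/2$. $\square$

### 4.5 Proof of Theorem 3

Let $J$ be the smallest power of two with $2^J\ge24e^\Lambda$. Then $J=\mathcal O(\Lambda)$, and each of $F_0$, $L$, $12D$ and $2/\varepsilon$ is at most $2^J$.

*One reduction.* Let $F$ be a grid value with $\varepsilon/2<F\le F_0$. Let $\Delta_F$ be the smallest grid value with $\Delta_F\ge12D_m(F)$. Either $\Delta_F\le24D_m(F)$, or $\Delta_F=2^{-J}$ and then $L\Delta_F^{2+\nu}/F\le1$. Since $D_m(\cdot)$ is nondecreasing, in both cases
$$L\Delta_F^{2+\nu}/F=\mathcal O(1+Q).$$

Suppose that the current iterate satisfies $F\le f(x)-f_\star\le2F$. Lemma 6 applies to $\mathrm{Reduce}(x,F,\Delta_F)$ with $\bar n=\mathcal O(m\Lambda)$. So this run makes $\mathcal O((m+1)\Lambda)$ calls of Test.

By (7), the regions appearing in Lemma 5 for these calls lie in a Euclidean ball of radius $e^{\mathcal O(\Lambda)}$ around $x_\star$. By Assumption 1, both $\|\nabla^2f\|$ and $f-f_\star$ are at most $e^{\mathcal O(\Lambda)}$ on this ball. Also $\ell\ge f_\star$ and $\theta\ge\varepsilon/4$. Hence Lemma 5 applies with $\log\Gamma=\mathcal O(\Lambda)$. The run decreases $f$ by at least $F/2$ within
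$$T_\star=\mathcal O\big((m+1)(k+m+1+Q^\alpha)\Lambda^4\big)$$
evaluations.

*One sweep.* Consider a sweep with this $J$ and any $T\ge T_\star$. We claim that for every grid value $F>\varepsilon/2$, the gap is at most $F$ once $F$ has been processed.

By induction, starting from $F_0\le2^J$, the gap is at most $2F$ when the processing of $F$ begins. In each of the two passes, when $\Delta_F$ is reached, either the gap is already below $F$ or it decreases by at least $F/2$. (For $F>F_0$ there is nothing to prove.) This gives the claim. Some grid value lies in $(\varepsilon/2,\varepsilon]$, so the sweep ends with gap at most $\varepsilon$.

*All sweeps.* A sweep uses at most $2(2J+1)^2T\le18J^2T$ evaluations. Rounds $0,\dots,i$ of Algorithm 4 therefore use $\mathcal O((i+1)4^i)$ evaluations in total. A sweep as above occurs in a round with $4^i\le4J^2T_\star$, and for this round $i=\mathcal O(\Lambda)$. The total is $\mathcal O(\Lambda^3T_\star)$. $\square$

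## 5 Lower bounds and consequences

### 5.1 A lower bound for deterministic methods

We consider arbitrary deterministic algorithms that access $f$ through evaluations. The output point counts as an evaluation.

**Theorem 7 (Lower bound).** Let $\nu\in[0,2]$, $L,R>0$ and $n\ge1$. Let $Y\subset\mathbb R^d$ be a subspace of dimension $3n$, with orthogonal projector $\Pi$. For every deterministic algorithm and starting point $x_0$, there is a function $f$ satisfying Assumption 1 with $\bar\nu=1$ such that:

(i) for all $x,s,w\in\mathbb R^d$, the left-hand side of (2) is at most $L\|s\|^\nu\|\Pi w\|^2$;

(ii) $D\le R$, and $D_m\le2R/m$ for $1\le m\le2n$;

(iii) the first $n$ evaluation points satisfy $f(x)-f_\star>10^{-5}LR^{2+\nu}n^{-(4+3\nu)/2}$.

*Proof.* Translate so that $x_0=0$. Let $\varphi(t)=t^2/2+\cos t-1$. This function is convex, and $\varphi(0)=\varphi'(0)=\varphi''(0)=0$. Put
$$h=\frac R{4(2n)^{3/2}},\qquad\kappa=\frac{Lh^{2+\nu}}{32}.$$
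For an orthonormal basis $u_1,\dots,u_{2n},v_1,\dots,v_n$ of $Y$, and with $u_{2n+1}=0$, write
$$\delta_i=\langle u_i-u_{i+1},x\rangle/h,\qquad\eta_j=\langle v_j,x\rangle/h,\qquad\chi=(I-\Pi)x/h .$$
Define
$$f(x)=\kappa\Big[\sum_{i=1}^{2n}\big(\varphi(\delta_i)-\pi\delta_i\big)+\sum_{j=1}^n\varphi(\eta_j)+\tfrac12\|\chi\|^2\Big].\tag{8}$$
This function is convex and coercive, and its Hessian is Lipschitz. Its minimizer has $\delta_i=\pi$, $\eta=0$ and $\chi=0$. Each term of the first sum has minimum $-(\pi^2/2+2)<-6$.

(i) Second differences of $\varphi''=1-\cos$ with increment $t$ are bounded by $\min\{4,t^2\}\le4|t|^\nu$. Furthermore, $\|u_i-u_{i+1}\|\le\sqrt2$ and
$$\sum_i\langle u_i-u_{i+1},w\rangle^2+\sum_j\langle v_j,w\rangle^2\le4\|\Pi w\|^2 .$$
So the left-hand side of (2) is at most $16\kappa h^{-2}(\sqrt2\|s\|/h)^\nu\|\Pi w\|^2\le L\|s\|^\nu\|\Pi w\|^2$.

(ii) Since $\varphi(t)\ge t^2/2-2$, the inequality $f(x)\le f(0)=0$ implies
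$$\sum_i(\delta_i-\pi)^2+\|\eta\|^2+\|\chi\|^2\le2n(\pi^2+6)\le32n .$$
The coordinates $\xi_i=\langle u_i,x-x_\star\rangle/h$ satisfy $\xi_i-\xi_{i+1}=\delta_i-\pi$ and $\xi_{2n+1}=0$. Cauchy–Schwarz gives $\|x-x_\star\|^2\le h^2(2n)^2\cdot32n=R^2$.

Now split $\{1,\dots,2n\}$ into $m$ intervals of length at most $4n/m$. Let $V$ be spanned by the sums of the $u_i$ over these intervals. On each interval, subtract the first value of $\xi$ and apply the same estimate. This gives
$$\operatorname{dist}(x-x_\star,V)^2\le h^2(4n/m)^2\cdot32n=(2R/m)^2 .$$

(iii) We choose the basis while the algorithm runs. Given the $j$th query $x^j$, pick a unit vector $v_j\in Y$, orthogonal to the vectors chosen so far, such that
$$\Pi x^j\in\operatorname{span}\{u_1,\dots,u_{j-1},v_1,\dots,v_j\}.$$
Then pick a unit vector $u_j\in Y$ orthogonal to this span. After $n$ queries, complete the basis.

At $x^j$ we have $\delta_i=0$ for $i\ge j$ and $\eta_i=0$ for $i>j$. The corresponding terms $\varphi(\cdot)$ vanish together with their first two derivatives. The linear part of (8) is $-\kappa\pi\langle u_1,x\rangle/h$. Hence the answer at $x^j$ depends only on vectors already chosen, and the construction is consistent.

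At each of the first $n$ queries, at least $n$ of the $\delta_i$ vanish. Therefore
$$f(x^j)-f_\star>6n\kappa\ge10^{-5}LR^{2+\nu}n^{-(4+3\nu)/2}.\qquad\square$$

**Remark 1.** For (8), the quantities $\bar L$, $\|\nabla^2f(x_0)\|$ and $F_0$ are polynomially bounded in $n$, $L$, $R$ and $1/R$. So $\Lambda$ is logarithmic in the data of these instances.

**Remark 2 (Long directions multiply the cost).** Let $1\le m\le2n$, put $W=2R/m$, and let $\varepsilon$ be the right-hand side of (iii). The function (8) satisfies Assumption 2 with $k=0$ and has $D_m\le W$. It requires more than
$$n\ge c\,m^{(4+2\nu)/(4+3\nu)}\big(LW^{2+\nu}/\varepsilon\big)^{2/(4+3\nu)}$$
evaluations, where $c>0$ is an absolute constant. Thus, up to logarithms, the factor $m+1$ in front of the last term in Theorem 3 is sharp for $\nu=0$. For $\nu=1$ it cannot be lowered below $m^{6/7}$.

### 5.2 Matrix-valued Hölder constants

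Let $B\succeq0$ have eigenvalues $\beta_1\ge\beta_2\ge\cdots$, with $\beta_n=0$ for $n>d$. Consider the condition
$$-\|s\|^\nu B\preceq\nabla^2f(x+s)-2\nabla^2f(x)+\nabla^2f(x-s)\preceq\|s\|^\nu B\qquad\text{for all }x,s.\tag{9}$$

**Corollary 8 (Optimality for every spectrum).** Fix $\nu\in[0,2]$, $B\succeq0$ and $R,\varepsilon>0$, and set
$$n_B=\min\{n\ge1:\beta_nR^{2+\nu}\le\varepsilon\,n^{(4+3\nu)/2}\}.$$
Consider the functions that satisfy Assumption 1, (9) and $D\le R$. On each of them, Algorithm 4 reaches accuracy $\varepsilon$ with $\mathcal O(n_B\Lambda^7)$ evaluations. Every deterministic algorithm, even one that knows $B$, $\nu$ and $R$, needs at least $(n_B-1)/400$ evaluations on some function of this class.

*Proof.* For the upper bound, let $U$ be spanned by the first $n_B-1$ eigenvectors of $B$. Apply Theorem 3 with $k=n_B-1$, $L=\beta_{n_B}$ and $m=0$. Then $Q^\alpha\le n_B$.

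For the lower bound, let $n'=n_B-1$ and $n=\lfloor n'/400\rfloor$. We may assume $n\ge1$. By minimality, $\beta_{n'}R^{2+\nu}>\varepsilon(n')^{1/\alpha}$, and in particular $n'\le d$. Apply Theorem 7 with $Y$ spanned by the first $3n$ eigenvectors and $L=\beta_{n'}$. Since $L\Pi\preceq B$, condition (9) holds. As $1/\alpha\ge2$, the first $n$ evaluation points have gap greater than $10^{-5}\cdot400^{2}\,\varepsilon>\varepsilon$. $\square$

A decaying spectrum need not be assumed separately. For the following standard class it is automatic.

**Corollary 9 (Averages of losses).** Let
$$f(x)=q(x)+\frac1p\sum_{i=1}^p\phi_i(\langle a_i,x\rangle)$$
have bounded level sets. Here $q$ is a convex quadratic, $\|a_i\|\le1$, and each $\phi_i$ is convex with $1$-Lipschitz second derivative. Then Algorithm 4 reaches accuracy $\varepsilon$ with
$$\widetilde{\mathcal O}\big(1+(D^3/\varepsilon)^{2/9}\big)$$
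evaluations, independently of $p$ and $d$. If the third derivatives $\phi_i'''$ also exist and are $1$-Lipschitz, it needs $\widetilde{\mathcal O}(1+(D^4/\varepsilon)^{1/6})$ evaluations.

For unrestricted $p$ and $d$, both exponents of $\varepsilon$ are optimal among deterministic algorithms that access $f$ only through evaluations.

*Proof.* Assumption 1 holds with $\bar L=\bar\nu=1$. The matrix $G=\frac1p\sum_ia_ia_i^\top$ has trace at most $1$, so its $n$th eigenvalue is at most $1/n$. Condition (9) holds with $(\nu,B)=(1,2G)$ in the first case and with $(2,G)$ in the second. Corollary 8 gives the upper bounds.

For the lower bounds, take (8) with $R=1$, $L=1/n$ and $\nu\in\{1,2\}$. It has the required form with $p=3n$ and the vectors $(u_i-u_{i+1})/\sqrt2$ and $v_j$. For $3\le j\le2+\nu$, the $j$th derivatives of its losses are bounded by $3n\kappa(\sqrt2/h)^j\le1$. By Theorem 7, the gap after $n$ evaluations exceeds $10^{-5}n^{-9/2}$ for $\nu=1$ and $10^{-5}n^{-6}$ for $\nu=2$. $\square$

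### 5.3 Degenerate minimizers

The local results of [1] require a nonsingular Hessian at the solution. The widths $D_m(F)$ give a dimension-free, polylogarithmic bound without that requirement.

**Corollary 10.** Let Assumption 1 hold. Suppose that there are $\mu>0$ and a subspace $Z$ of codimension at most $m$ such that $\langle\nabla^2f(x)w,w\rangle\ge\mu\|w\|^2$ for all $x\in\mathcal L(F_0)$ and $w\in Z$. Then Algorithm 4 reaches accuracy $\varepsilon$ with
$$\mathcal O\Big((m+1)^2\Big[1+\big(\bar LF_0^{\bar\nu/2}\mu^{-1-\bar\nu/2}\big)^{2/(4+3\bar\nu)}\Big]\Lambda^7\Big)$$
evaluations.

*Proof.* Fix $F\le F_0$ and let $K=\mathcal L(F)-\mathcal L(F)$, a symmetric compact convex set. If $x,x'\in\mathcal L(F)$ and $x-x'\in Z$, then
$$f_\star\le f\big(\tfrac{x+x'}2\big)\le f_\star+F-\tfrac\mu8\|x-x'\|^2 .$$
So $K\cap Z$ has radius at most $\sqrt{8F/\mu}$.

Project $K$ onto $Z^\perp$, and let $j\le m$ be the dimension of the image. Choose $e_1,\dots,e_j\in K$ whose projections span a parallelepiped of maximal volume. By Cramer's rule, every $e\in K$ has coefficients $|c_i|\le1$ with $e-\sum_ic_ie_i\in Z$. This vector also lies in $(m+1)K$. Hence
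$$D_m(F)\le(m+1)\sqrt{8F/\mu}.$$
Apply Theorem 3 with $(\nu,L,k)=(\bar\nu,2\bar L,0)$, and use $(2+\nu)\alpha\le1$. $\square$

Suppose in particular that $x_\star$ is the unique minimizer and that $\nabla^2f(x_\star)\neq0$ has corank $m$. Take $Z$ to be its range and $\mu$ to be half of its smallest positive eigenvalue. For $x_0$ close enough to $x_\star$, the hypothesis holds and the bracket is at most $2$. The complexity is then $\mathcal O((m+1)^2\Lambda^7)$, however flat $f$ is along the kernel.

## 6 Conclusion and outlook

Under convexity, the adaptivity of trust-region methods extends from the Hölder exponent to the geometry of the problem. With two ellipsoids updated by rank-one corrections, each irregular direction adds polylogarithmically many evaluations. Each long direction adds logarithmically many solves at the scale of the remaining width. The lower bounds show that the first effect is captured optimally up to logarithms, and that the second must be multiplicative.

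Three questions remain open. The first is the exact dependence on $m$, including whether the term $m^2$ is needed. The second is whether Theorem 3 survives when (2) is required only for displacements $s\perp U$. The third is whether the same bounds can be reached with the classical ratio test and without storing cuts.
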